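# A Newton-Type Interior-Point Method for Convex Polynomial Multi-Objective Problems with a Dimension-Free Number of Newton Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cone method for multi-objective problems in $n$ variables whose $p$ objectives and $m$ inequality constraints are given by convex polynomials of fixed degree. The logarithmic barrier of such a problem need not be self-concordant. We show that the classical bound for quadratic data nevertheless survives. Given a feasible ball of radius $r$ and a concentric ball of radius $R$ containing a solution, a randomized method solves a cone subproblem to accuracy $\varepsilon$, with any fixed success probability, using $O\big(\sqrt{p+m}\,\log\frac{(p+m)R}{\min\{r,\varepsilon\}}\big)$ Newton matrices. The implied constant does not depend on $n$; bounds on the variables, if present, count towards $m$. Each barrier update also uses $O(n)$ function values, up to an additive logarithmic term. The main tool is a dimension-free inequality for sequences of Hessians of a convex polynomial. For fixed $p+m$ and data given by a straight-line program of length $S$, the cost in real arithmetic is $O(nS+n^{2.372})$ up to logarithmic factors.

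*Mathematics subject classification:* 90C29, 90C51, 90C25, 90C60.

*Key words:* Cone method, Interior-point method, Convex polynomial, Quasi-central path, Complexity.

## 1. Introduction

A multi-objective optimization problem (MOP) is usually treated by solving many scalar problems, so the cost of each one matters. The cone method [11], a form of the Pascoletti–Serafini scalarization [21], attaches a scalar problem to every nonnegative direction issuing from the ideal point. Jauny, Ghosh and Upadhayay [15] solve these problems by Newton steps on the perturbed KKT conditions of the logarithmic barrier. They are guided by the quasi-central path of Argáez and Tapia [3]. Their iteration estimate [15, Theorem 5.1(ii)] contains a contraction factor that is not bounded in terms of the data. This leaves open how many Newton matrices a nonlinear cone subproblem requires.

For $M$ convex quadratic constraints, the logarithmic barrier is self-concordant, and $O(\sqrt M\log(1/\varepsilon))$ Newton steps suffice in any dimension [20]. Fliege [10] developed polynomial-time warm starts for convex multicriteria problems. From degree four onwards, self-concordance of the logarithmic barrier can fail. The universal barrier [20] repairs this at the price of a parameter of order $n$. Such a price is unavoidable for symmetric barriers: already for the single constraint $\sum_i x_i^4\le1$, their parameter is at least of order $n$ up to logarithms [6]. A worst-case analysis of regularized Newton steps on general convex logarithmic barriers is given in [12].

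Slot, Steurer and Wiedmer [23] showed that a convex polynomial can be minimized approximately over a polyhedron in polynomial time, using the ellipsoid method. Modern cutting-plane methods need about $n$ gradients and $n^3$ further operations per digit [16]. Nesterov [19] obtained linear rates for convex quartics, governed by the conditioning of the quartic part. For structured quartics [7] and $\ell_q$-regression [1, 13], a small power of the dimension bounds the number of linear systems. Closest in spirit to this paper, Bubeck, Cohen, Lee and Li [6] solve $\ell_q$-regression with few matrix inversions and many cheap steps. Their preconditioners come from the separable form of the loss.

We prove that the count known for quadratic data holds for all convex polynomial objectives and constraints of fixed degree, given an inner and an outer ball (Theorem 5.1). The method keeps the ordinary logarithmic barrier and sees the data only through values, gradients and Hessians. At each barrier update it adds a bounded number of Newton matrices, evaluated at randomly displaced points, to a running sum. It then uses the inverse of this sum as the covariance of about $n$ random trial steps. Thus the number of function values grows linearly with $n$, while the number of Hessians and factorizations does not grow at all. Deterministic Newton-type methods with one line search per iteration admit no such bound (Proposition 6.1).

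It is known that the speed of random search is governed by a trace [24], and that Hessians can be reused or averaged [9, 17]. The new ingredient is Theorem 4.1. It implies that a number of Hessians depending only on the degree restores a suitable covariance, even though each Hessian may be highly singular. Its proof borrows the telescoping argument that derives cotype from uniform convexity [22].

The paper is organized as follows. Section 2 describes the cone method and collects facts on convex polynomials. Section 3 studies the barrier. Section 4 constructs the search directions and states the algorithm. Section 5 proves the main theorem, Section 6 treats the arithmetic cost, and Section 7 concludes.

## 2. Preliminaries and Terminologies

Consider the MOP
$$\text{minimize } F(x)=(f_1(x),\dots,f_p(x))^\top\quad\text{subject to}\quad \theta_l(x)\ge0,\quad l=1,\dots,m,$$
with $x\in\mathbb R^n$. Sign constraints, if any, are among the $\theta_l$. We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_A=(h^\top Ah)^{1/2}$, and $\mathcal N(0,\Sigma)$ for the centered Gaussian law with covariance $\Sigma$. For a differentiable function $g$, put
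$$D_g(y;h)=g(y+h)-g(y)-\nabla g(y)^\top h .$$
The symbol $O_d$ hides a constant depending only on the integer $d\ge2$.

### 2.1. Description of the cone method

Let $F^*$ be the ideal point, or any other fixed reference point. For a unit vector $\beta\geqq0$, the cone subproblem is
$$\mathrm{CM}(\beta):\qquad \text{minimize } t\quad\text{subject to}\quad F(x)-F^*\leqq t\beta,\quad \theta_l(x)\ge0,\quad l=1,\dots,m .$$
Write $z=(x,t)\in\mathbb R^N$ with $N=n+1$, and let $c=(0,\dots,0,1)^\top$. We assume the following throughout.

**(A1)** The functions $f_i$ and $-\theta_l$ are polynomials of degree at most $d$, convex on $\mathbb R^n$.

**(A2)** A strictly feasible point $z_0$ and numbers $0<r\le R$ are known. The ball of radius $r$ about $z_0$ is feasible, and the ball of radius $R$ about $z_0$ contains an optimal solution.

Denote the optimal value by $t^*$. If $(x,t)$ is feasible and $t\le t^*+\varepsilon$, then no feasible point improves every objective of $x$ by more than $\varepsilon$. Indeed, since $\beta_i\le 1$, such a point would give a value below $t-\varepsilon$. Each coordinate of the ideal point is itself the value of a problem of the above form with $p=1$.

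We write the constraints as $g_j(z)\le0$ and append $g_M(z)=\|z-z_0\|^2-R^2\le0$, where $M=p+m+1$. This does not change $t^*$.

### 2.2. Convex polynomials

By Lagrange interpolation, there is $\gamma=\gamma(d)\ge1$ such that every polynomial $q(s)=\sum_{k\le d}a_ks^k$ satisfies
$$\sum_k|a_k|\le\gamma\max_{[0,1]}|q| .\tag{2.1}$$
Put $\Gamma=2^d\gamma^2$. We call $P$ *normalized* if it is a convex polynomial of degree at most $d$ with $P(0)=0$ and $\nabla P(0)=0$. Such a polynomial is nonnegative. Estimates related to the next lemma appear in [2, 19].

**Lemma 2.1.** *Let $P$ be normalized. For all vectors $y,w,h$, all $s\in\mathbb R$ and all $\lambda\ge1$:*

*(i) $P(sh)\le\gamma\max\{s^2,|s|^d\}P(h)$.*

*(ii) Each of $|\nabla P(y)^\top h|$, $h^\top\nabla^2P(y)h$ and $D_P(y;h)$ is at most $\Gamma(P(y)+P(h))$.*

*(iii) $D_P(w;y-w)\le\gamma\max\{P(w),P(y)\}$.*

*(iv) $h^\top\nabla^2P(y)h\le\gamma\Gamma\big[\lambda^{-2}(P(y)+P(w))+\lambda^{d-2}D_P(w;h)\big]$.*

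*Proof.* (i) The polynomial $q(s)=P(sh)$ has $a_0=a_1=0$ and satisfies $0\le q\le P(h)$ on $[0,1]$. Apply (2.1).

(ii) Convexity and (i) give
$$P(y+h)\le\tfrac12\big(P(2y)+P(2h)\big)\le2^{d-1}\gamma\,\big(P(y)+P(h)\big).$$
The right side therefore bounds $q(s)=P(y+sh)$ on $[0,1]$. The three quantities in (ii) are $|a_1|$, $2a_2$ and $\sum_{k\ge2}a_k$, so (2.1) applies.

(iii) Apply (2.1) to $q(s)=P(w+s(y-w))$.

(iv) The polynomial $Q=D_P(w;\cdot)$ is normalized, and $\nabla^2Q(y-w)=\nabla^2P(y)$. By (ii),
$$\lambda^2h^\top\nabla^2P(y)h\le\Gamma\big(Q(y-w)+Q(\lambda h)\big).$$
Bound the first term by (iii) and the second by (i). □

We also use two standard probabilistic facts. Let $X\ge0$ be a polynomial of degree at most $d$ in Gaussian variables. Hypercontractivity [14, Chapter 5] gives $\mathbb EX^4\le9^d(\mathbb EX^2)^2$, and Hölder's inequality then gives $\mathbb EX^2\le9^d(\mathbb EX)^2$. By the Paley–Zygmund inequality,
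$$\Pr\big(X\ge\tfrac12\mathbb EX\big)\ge\eta:=\tfrac14\,9^{-d}.\tag{2.2}$$
Next, suppose that each of $\ell$ successive trials succeeds with conditional probability at least $q$, given the past. Comparison with a binomial variable and Chernoff's bound give
$$\Pr(\text{fewer than }q\ell/2\text{ successes})\le e^{-q\ell/8}.\tag{2.3}$$

## 3. Interior-Point Method

Let $s_j=-g_j$ be the slacks, and let $\mathcal Q=\{z:s_j(z)>0\text{ for all }j\}$. For $a\in\mathbb R^N$ define
$$\Phi(z)=-\sum_{j=1}^M\log s_j(z),\qquad \varphi_a(z)=a^\top z+\Phi(z),\qquad \Delta_a(z)=\varphi_a(z)-\min\varphi_a ,$$
with $\Phi=+\infty$ outside $\mathcal Q$. Because of $g_M$, the set $\mathcal Q$ is bounded and $\nabla^2\Phi\succ0$. Hence $\varphi_a$ has a unique minimizer $z(a)$, which depends smoothly on $a$. The barrier problem with parameter $\mu$ corresponds to $a=c/\mu$.

With the multipliers $\mu/s_j(z)$, every $z\in\mathcal Q$ is a quasi-central point in the sense of [3, 15]. That is, it satisfies all perturbed KKT equations except possibly dual feasibility. We never test dual feasibility, and control the gap $\Delta_a$ instead.

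### 3.1. Merit function

**Lemma 3.1.** *Let $z^*=z(a)$, $s_j^*=s_j(z^*)$ and $L(h)=\sum_jD_{g_j}(z^*;h)/s_j^*$. If $\Delta_a(z)\le1$, then the ratios $\rho_j=s_j(z)/s^*_j$ satisfy*
$$\tfrac17\le\rho_j\le4,\qquad\sum_j(\rho_j-1)^2\le8\Delta_a(z),\qquad\text{and}\qquad L(z-z^*)\le\Delta_a(z).$$
*If $a=c/\mu$ and $\Delta_a(z)\le\frac14$, then $c^\top z-t^*\le3M\mu$.*

*Proof.* Since $a=-\sum_j\nabla g_j(z^*)/s_j^*$, we have
$$a^\top(z-z^*)=L(z-z^*)+\sum_j(\rho_j-1).\tag{3.1}$$
Consequently
$$\Delta_a(z)=L(z-z^*)+\sum_j(\rho_j-1-\log\rho_j),$$
and all terms are nonnegative. The function $\rho-1-\log\rho$ exceeds $1$ outside $[\frac17,4]$ and is at least $(\rho-1)^2/8$ inside. This proves the first assertions.

If $\Delta_a(z)\le\frac14$, then (3.1) is at most $\frac14+\sqrt{2M}\le2M$. For an optimal solution $\hat z$, convexity gives
$$a^\top(z^*-\hat z)\le\sum_j\frac{g_j(\hat z)-g_j(z^*)}{s_j^*}\le M .$$
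Adding the two bounds completes the proof. □

### 3.2. Local model

For $z\in\mathcal Q$ define the normalized polynomial
$$P_z(h)=\sum_{j=1}^M\left[\frac{D_{g_j}(z;h)}{s_j(z)}+\frac12\Big(\frac{\nabla g_j(z)^\top h}{s_j(z)}\Big)^2\right].$$
Its Hessian is
$$\nabla^2P_z(u)=\sum_j\frac{\nabla^2g_j(z+u)}{s_j(z)}+\sum_j\frac{\nabla g_j(z)\nabla g_j(z)^\top}{s_j(z)^2}.\tag{3.2}$$
We call (3.2) a *Newton matrix*. For $u=0$ it equals $\nabla^2\Phi(z)$, which is, up to the factor $\mu$, the reduced matrix of [15, Theorem 3.1] at a quasi-central point. For $u\neq0$, the only change is that the Hessian of the Lagrangian is evaluated at $z+u$.

**Lemma 3.2.** *There is a constant $C_1=C_1(d)\ge1$ such that the following hold.*

*(i) If $P_z(h)\le\frac1{32}$, then $z+h\in\mathcal Q$ and*
$$\varphi_a(z+h)\le\varphi_a(z)+\nabla\varphi_a(z)^\top h+4P_z(h).$$

*(ii) If $\Delta_a(z)\le1$ and $\Delta_a(z')\le1$, then*
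$$P_z(z'-z)\le C_1\qquad\text{and}\qquad P_{z'}(h)\le C_1(1+P_z(h))\quad\text{for all }h.$$

*(iii) We have $\|\nabla\Phi(z_0)\|\le M/r$ and $P_{z_0}(h)\ge\|h\|^2/R^2$. Moreover, $P_{z_0}(h)\le3M$ for $\|h\|\le r$.*

*Proof.* Write $l_j=\nabla g_j(z)^\top h/s_j(z)$ and $b_j=D_{g_j}(z;h)/s_j(z)$. Then $s_j(z+h)=s_j(z)(1-l_j-b_j)$.

(i) Here $|l_j|\le\frac14$ and $0\le b_j\le\frac1{32}$, so $z+h\in\mathcal Q$. Since $-\log(1-e)\le e+e^2$ for $|e|\le\frac12$, the remainder is at most $\sum_j(b_j+2b_j^2+2l_j^2)\le4P_z(h)$.

(ii) Put $y=z'-z$ and use the notation of Lemma 3.1. Lemma 2.1(iii), applied to $L$ at the points $z-z^*$ and $z'-z^*$, gives
$$\sum_jD_{g_j}(z;y)/s_j^*\le\gamma .$$
Also $\nabla g_j(z)^\top y=s_j(z)-s_j(z')-D_{g_j}(z;y)$. Hence the vector with entries $\nabla g_j(z)^\top y/s_j^*$ has norm at most $2\sqrt8+\gamma$. As $s_j(z)\ge s_j^*/7$, we obtain
$$P_z(y)\le C_0:=7\gamma+25(6+\gamma)^2 .$$

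Next apply Lemma 2.1(ii) to each $D_{g_j}(z;\cdot)$ at the point $y$, and use $s_j(z)\le28s_j(z')$. It follows that both sums
$$\sum_j\frac{D_{g_j}(z';h)}{s_j(z')},\qquad\sum_j\frac{|(\nabla g_j(z')-\nabla g_j(z))^\top h|}{s_j(z')}$$
are at most $28\Gamma(C_0+P_z(h))$. The first sum is the first part of $P_{z'}(h)$.

The bound on the second sum shows that the quadratic form $V(h)=\sum_j(\nabla g_j(z')^\top h/s_j(z'))^2$ satisfies
$$V(h)\le C':=\big(28\sqrt2+28\Gamma(C_0+1)\big)^2\qquad\text{whenever }P_z(h)\le1 .$$
For arbitrary $h$, Lemma 2.1(i) gives
$$P_z\Big(h\big/\sqrt{\gamma(1+P_z(h))}\Big)\le1 .\tag{3.3}$$
Hence $V(h)\le\gamma C'(1+P_z(h))$, and (ii) follows.

(iii) Let $z=z_0$ and $\|h\|\le r$. Feasibility of $z_0\pm h$ gives $|l_j|\le1$ and $b_j\le2$, which proves both upper bounds. The lower bound comes from the term $j=M$. □

### 3.3. Update of the barrier parameter

The usual short update needs no self-concordance when proximity is measured by $\Delta_a$.

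**Lemma 3.3.** *Let $\vartheta=1/(2\sqrt M)$. Then $\Delta_{(1\pm\vartheta)a}(z)\le2\Delta_a(z)+\frac13$ for all $z\in\mathcal Q$.*

*Proof.* The Cauchy–Schwarz inequality gives $(\nabla\Phi^\top h)^2\le M\,h^\top\nabla^2\Phi\,h$. Equivalently, $\nabla\Phi^\top(\nabla^2\Phi)^{-1}\nabla\Phi\le M$.

Let $v(s)=\min\varphi_{sa}$ for $s>0$. Differentiating the equation $sa+\nabla\Phi(z(sa))=0$ yields
$$v''(s)=-a^\top(\nabla^2\Phi)^{-1}a\ge-M/s^2 .$$
Thus $v(s)-M\log s$ is convex. Therefore
$$\begin{aligned}\Delta_{(1+\vartheta)a}(z)+\Delta_{(1-\vartheta)a}(z)&=2\Delta_a(z)+2v(1)-v(1+\vartheta)-v(1-\vartheta)\\&\le2\Delta_a(z)-M\log(1-\vartheta^2)\le2\Delta_a(z)+\tfrac13 .\end{aligned}$$
Both terms on the left are nonnegative. □

Let $\bar a=-\nabla\Phi(z_0)$, so that $z(\bar a)=z_0$. The schedule $a_1,\dots,a_T$ consists of three consecutive lists:

1. $T_0=\lceil\log_2(MR^2/r^2)\rceil$ copies of $\bar a$;
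2. the vectors $(1-\vartheta)^i\bar a$ for $i=1,\dots,\lceil\vartheta^{-1}\log(8MR/r)\rceil$;
3. the vectors $c/\mu_i$ with $\mu_i=8R(1+\vartheta)^{-i}$ for $i=0,1,\dots$, ending at the first $i$ with $\mu_i\le\varepsilon/(3M)$.

Its length is
$$T=O\Big(\sqrt M\,\log\frac{MR}{\min\{r,\varepsilon\}}\Big),\tag{3.4}$$
and it has the property
$$\Delta_{a_k}(z)\le\tfrac14\quad\Longrightarrow\quad\Delta_{a_{k+1}}(z)\le1 .\tag{3.5}$$
This follows from Lemma 3.3, except at the passage from the second list to the third. There both vectors have norm at most $1/(8R)$, by Lemma 3.2(iii). Since $\mathcal Q$ has diameter at most $2R$, the gap changes by at most $\frac12$.

## 4. Computation of Search Directions and Step Size

### 4.1. An inequality for sequences of Hessians

The following theorem is the source of the dimension-free bound. The points and matrices in it are arbitrary. In particular, it applies to every realization of an adaptive procedure.

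**Theorem 4.1.** *Let $P$ be normalized and let $\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_k\succeq0$, with $k\ge1$. Suppose that $\mathbb EP(u)\le B$ for $u\sim\mathcal N(0,\Sigma_0)$, and that $P(y_i)\le B$ for $i=1,\dots,k$. Then*
$$\sum_{i=1}^k\operatorname{tr}\big[\nabla^2P(y_i)\,(\Sigma_{i-1}-\Sigma_i)\big]\le3\gamma\Gamma B\,k^{1-2/d}.$$

*Proof.* Take independent vectors $h_i\sim\mathcal N(0,\Sigma_{i-1}-\Sigma_i)$. Put $w_0=0$ and $w_i=h_1+\dots+h_i$.

Adding an independent $\mathcal N(0,\Sigma_i)$ vector to $w_i$ produces the law $\mathcal N(0,\Sigma_0)$. Hence Jensen's inequality gives $\mathbb EP(w_i)\le B$. Since $h_i$ is centered and independent of $w_{i-1}$,
$$\mathbb ED_P(w_{i-1};h_i)=\mathbb EP(w_i)-\mathbb EP(w_{i-1}).$$
Apply Lemma 2.1(iv) with $(y,w,h)=(y_i,w_{i-1},h_i)$ and take expectations:
$$\operatorname{tr}\big[\nabla^2P(y_i)(\Sigma_{i-1}-\Sigma_i)\big]\le\gamma\Gamma\Big[2B\lambda^{-2}+\lambda^{d-2}\big(\mathbb EP(w_i)-\mathbb EP(w_{i-1})\big)\Big].$$
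The last term telescopes, so the sum over $i$ is at most $\gamma\Gamma B(2k\lambda^{-2}+\lambda^{d-2})$. Choose $\lambda=k^{1/d}$. □

### 4.2. Update of the search matrix

Put $\kappa=32/\eta$. For $A\succ0$ let $\Sigma_A=(\kappa NA)^{-1}$, and define
$$\mathcal E_z(A)=\mathbb E\,P_z(u),\quad u\sim\mathcal N(0,\Sigma_A),\qquad\qquad\mathcal W_z(A)=\sup\{h^\top Ah:P_z(h)\le1\}.$$
A bound on $\mathcal E_z$ says that random directions meet little curvature. A bound on $\mathcal W_z$ says that the minimizer is close in the norm $\|\cdot\|_A$. The algorithm keeps both quantities bounded. By (3.3),
$$h^\top Ah\le\gamma\,\mathcal W_z(A)\,(1+P_z(h))\qquad\text{for all }h.\tag{4.1}$$

Let $m_d$ be the $d$-th absolute moment of a standard normal variable. Set
$$K=2\gamma(1+2C_1),\qquad B_0=\max\big\{2\gamma C_1K^{d/2},\ 3\gamma(K+m_dK^{d/2})\big\},\qquad B=2B_0/\eta .$$

**Lemma 4.1.** *(i) If $\Delta_a(z)\le1$ and $\Delta_a(z')\le1$, then $\mathcal W_{z'}(A)\le\frac K2\mathcal W_z(A)$. If also $\mathcal E_z(A)\le1$, then $\mathcal E_{z'}(A)\le2C_1$ and $\mathcal E_{z'}(A/K)\le B_0$.*

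*(ii) The matrix $A^{(0)}=(M/r^2)I$ satisfies $\mathcal W_{z_0}(A^{(0)})\le MR^2/r^2$ and $\mathcal E_{z_0}(A^{(0)}/K)\le B_0$.*

*Proof.* (i) By Lemma 3.2(ii), $P_{z'}(h)\le1$ implies $P_z(h)\le2C_1$. Now (4.1) gives the first claim. The second also follows from Lemma 3.2(ii), and the third from Lemma 2.1(i) with $s=\sqrt K$.

(ii) The first claim is immediate from Lemma 3.2(iii). For the second, let $u\sim\mathcal N(0,\Sigma_{A^{(0)}/K})$ and $s=\|u\|/r$. Lemmas 3.2(iii) and 2.1(i) give $P_{z_0}(u)\le3\gamma M(s^2+s^d)$. Moreover,
$$s^2=\frac K{\kappa M}\cdot\frac1N\sum_{i=1}^N\xi_i^2$$
with standard normal $\xi_i$. Hence $\mathbb Es^2\le K/M$, and Jensen's inequality gives $\mathbb Es^d\le m_dK^{d/2}/M$. □

The matrix is restored at a point $z$ by the following procedure, in which $J_1$ is a positive integer.

**Procedure** $\mathrm{Update}(z,A)$.

1. *Test.* Draw $J_1$ independent vectors $u\sim\mathcal N(0,\Sigma_A)$. If at most $\eta J_1/2$ of them satisfy $P_z(u)\ge\frac12$, return $A$.
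2. *Addition.* Draw fresh vectors $u\sim\mathcal N(0,\Sigma_A)$ until
$$P_z(u)\le B\qquad\text{and}\qquad\operatorname{tr}\big(\Sigma_A\nabla^2P_z(u)\big)\ge\eta/16 .$$
Set $A\leftarrow A+\nabla^2P_z(u)$ and go to Step 1.

We say that a test *errs* if it returns although $\mathcal E_z(A)>1$, or continues although $\mathcal E_z(A)\le\eta/8$.

**Lemma 4.2.** *Suppose that $\mathcal E_z(A)\le B_0$ on entry, and put $k_0=\lceil(96\gamma\Gamma B/\eta)^{d/2}\rceil$.*

*(i) At most $k_0$ matrices are added. Each raises $\mathcal W_z(A)$ by at most $\Gamma(B+1)$.*

*(ii) Each test errs with conditional probability at most $\exp(-\eta^2J_1/8)$.*

*(iii) After a test that does not err, each draw in Step 2 is accepted with conditional probability at least $\eta/2$.*

*Proof.* (i) Let $H_i=\nabla^2P_z(u_i)$ be the $i$-th added matrix. Let $A_i$ be the resulting matrix and $\Sigma_i=\Sigma_{A_i}$, with $A_0$ the matrix on entry. The $\Sigma_i$ decrease. Since $0\preceq H_i\preceq A_i$,
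$$\operatorname{tr}(H_i\Sigma_i)=\frac{\operatorname{tr}(H_iA_i^{-1})}{\kappa N}\le\frac1\kappa=\frac\eta{32}.$$
The acceptance rule therefore gives $\operatorname{tr}[H_i(\Sigma_{i-1}-\Sigma_i)]\ge\eta/32$. After $k$ additions, Theorem 4.1 yields
$$k\eta/32\le3\gamma\Gamma Bk^{1-2/d},$$
so $k\le k_0$. The bound on the increase of $\mathcal W_z$ follows from Lemma 2.1(ii).

(ii) If $\mathcal E_z(A)>1$, then $\Pr(P_z(u)\ge\frac12)\ge\eta$ by (2.2). If $\mathcal E_z(A)\le\eta/8$, this probability is at most $\eta/4$ by Markov's inequality. Hoeffding's inequality gives the claim.

(iii) The covariance only decreases during the procedure, so $\eta/8<\mathcal E_z(A)\le B_0$. The variable $X=\operatorname{tr}(\Sigma_A\nabla^2P_z(u))$ is a nonnegative polynomial in $u$. Gaussian integration by parts and convexity give
$$\mathbb EX=\mathbb E\,u^\top\nabla P_z(u)\ge\mathbb EP_z(u)>\eta/8 .$$
By (2.2), $\Pr(X\ge\eta/16)\ge\eta$. By Markov's inequality, $\Pr(P_z(u)>B)\le\eta/2$. □

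### 4.3. Sufficient decrease

Set
$$\Omega=1+2k_0\Gamma(B+1),\qquad\sigma=\frac1{4K\sqrt{\kappa\Omega}},\qquad c_1=\frac{\sigma^2}{320\gamma C_1}.$$
These constants depend only on $d$. The step size is
$$\alpha=\frac{\sigma}{160\gamma C_1\sqrt N}.$$

**Theorem 4.2.** *Suppose that $\Delta_a(\bar z)\le1$, $\mathcal E_{\bar z}(A)\le1$ and $\mathcal W_{\bar z}(A)\le\Omega$. Let $\frac14<\Delta_a(z)\le1$ and $u\sim\mathcal N(0,\Sigma_A)$. With probability at least $\frac12$,*
$$\min\{\varphi_a(z+\alpha u),\varphi_a(z-\alpha u)\}\le\varphi_a(z)-c_1/N .$$

*Proof.* Let $z^*=z(a)$ and $G=\nabla\varphi_a(z)$. By (4.1) and Lemmas 4.1(i) and 3.2(ii),
$$\|z^*-z\|_A^2\le\gamma(1+C_1)\frac{K\Omega}2\le\frac{K^2\Omega}4 .$$
Convexity gives
$$\tfrac14<G^\top(z-z^*)\le\|G\|_{A^{-1}}\|z-z^*\|_A .$$
The normal variable $G^\top u$ thus has standard deviation $\|G\|_{A^{-1}}/\sqrt{\kappa N}\ge2\sigma/\sqrt N$. Hence $|G^\top u|\ge\sigma/\sqrt N$ with probability at least $0.6$.

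By Lemma 4.1(i) and Markov's inequality, $P_z(u)\le20C_1$ with probability at least $0.9$. Suppose that both events occur. Lemma 2.1(i) gives
$$P_z(\pm\alpha u)\le20\gamma C_1\alpha^2\le\tfrac1{32}.$$
By Lemma 3.2(i), one of the two steps decreases $\varphi_a$ by at least
$$\frac{\alpha\sigma}{\sqrt N}-80\gamma C_1\alpha^2=\frac{c_1}N .\qquad\square$$

### 4.4. Description of the algorithm

For a failure probability $\delta\in(0,\frac12]$, put
$$J_1=\Big\lceil\frac8{\eta^2}\log\frac{3(k_0+1)T}\delta\Big\rceil,\qquad J_2=\Big\lceil\frac{4N}{c_1}+16\log\frac{3T}\delta\Big\rceil .$$

**Algorithm 4.1.** Interior-point method for $\mathrm{CM}(\beta)$

*Inputs:* $d$, $z_0$, $r$, $R$, $\varepsilon$, $\delta$.

*Initialization:* $z\leftarrow z_0$ and $A\leftarrow(M/r^2)I$.

*For* $k=1,\dots,T$:

1. Set $A\leftarrow\mathrm{Update}(z,A/K)$.
2. Repeat $J_2$ times: draw $u\sim\mathcal N(0,\Sigma_A)$, and replace $z$ by whichever of $z$, $z+\alpha u$, $z-\alpha u$ has the least value of $\varphi_{a_k}$.

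*Return* $z=(x,t)$.

## 5. Global Convergence Results

An *evaluation* means the computation of the values $g_1,\dots,g_M$ at one point, which need not be feasible. Gaussian vectors are generated from a Cholesky factor of $A$.

**Theorem 5.1.** *Assume (A1) and (A2). Let $\varepsilon>0$ and $\delta\in(0,\frac12]$, and let*
$$T=O\Big(\sqrt{p+m+1}\,\log\frac{(p+m+1)R}{\min\{r,\varepsilon\}}\Big)$$
*be the length of the schedule. With probability at least $1-\delta$, Algorithm 4.1 returns a strictly feasible point of $\mathrm{CM}(\beta)$ with $t\le t^*+\varepsilon$, and uses*

*(i) $O_d(T+\log(1/\delta))$ Newton matrices (3.2);*

*(ii) $O_d(T)$ Jacobians and Cholesky factorizations;*

*(iii) $O_d\big(T(n+\log(T/\delta))\big)$ evaluations and Gaussian vectors.*

*Proof.* Let $z^{(k)}$ and $A^{(k)}$ be the point and the matrix at the end of stage $k$, with $z^{(0)}=z_0$. By an *error* we mean either a test that errs, or a stage $k$ that ends with $\Delta_{a_k}(z^{(k)})>\frac14$.

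*Invariants.* We claim that, as long as no error has occurred, stage $k$ begins with
$$\Delta_{a_k}(z^{(k-1)})\le1,\qquad\mathcal E_{z^{(k-1)}}(A^{(k-1)}/K)\le B_0,\tag{5.1}$$
and its call of Update ends with
$$\mathcal E_{z^{(k-1)}}(A^{(k)})\le1,\qquad\mathcal W_{z^{(k-1)}}(A^{(k)})\le2^{-k}\frac{MR^2}{r^2}+2k_0\Gamma(B+1).\tag{5.2}$$

For $k=1$, (5.1) follows from $z_0=z(a_1)$ and Lemma 4.1(ii). For $k>1$, its first part follows from (3.5). The points $z^{(k-2)}$ and $z^{(k-1)}$ both satisfy $\Delta_{a_{k-1}}\le1$, so Lemma 4.1(i) gives the second part.

The first part of (5.2) holds because the final test does not err. For the second part, Lemma 4.1 shows that $\mathcal W_{z^{(k-1)}}(A^{(k-1)}/K)$ is at most half the bound of the previous stage. For $k=1$, it is at most half of $MR^2/r^2$. By Lemma 4.2(i), Update adds at most $k_0\Gamma(B+1)$. This proves the claim.

*Probability of an error.* Up to the first error, Lemma 4.2(i) allows at most $(k_0+1)T$ tests. By Lemma 4.2(ii) and the choice of $J_1$, the probability that one of them is the first error is at most $\delta/3$.

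For $k\le T_0$, the point stays at the minimizer $z_0$. For $k>T_0$, (5.2) gives $\mathcal W_{z^{(k-1)}}(A^{(k)})\le\Omega$. Since $\varphi_{a_k}$ never increases in Step 2, Theorem 4.2 applies with $\bar z=z^{(k-1)}$ whenever the gap exceeds $\frac14$.

Call a trial successful if it decreases $\varphi_{a_k}$ by at least $c_1/N$, or if the gap is already at most $\frac14$. By (2.3), there are at least $J_2/4\ge N/c_1$ successes, except with probability $\delta/(3T)$. The initial gap is at most $1$, so this many successes force the final gap to be at most $\frac14$. Summing over the stages, an error occurs with probability at most $2\delta/3$.

*Number of Newton matrices.* Consider the draws in Step 2 of Update that precede the first error. Each is accepted with conditional probability at least $\eta/2$, and at most $k_0T$ are accepted in total. Let
$$\ell=\Big\lceil\frac4\eta(k_0T+1)+\frac{16}\eta\log\frac3\delta\Big\rceil .$$
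If this sequence of draws ends, extend it by fictitious successes. If it contains $\ell$ real draws, then fewer than $\eta\ell/4$ of the first $\ell$ trials succeed. By (2.3), this has probability at most $\delta/3$.

*Conclusion.* With probability at least $1-\delta$, no error occurs and fewer than $\ell$ Newton matrices are formed. Each stage then needs one Jacobian and at most $k_0+1$ factorizations. The number of evaluations and Gaussian vectors is $O\big(\ell+T((k_0+1)J_1+J_2)\big)$. Finally, $\Delta_{a_T}(z^{(T)})\le\frac14$ and $a_T=c/\mu$ with $\mu\le\varepsilon/(3M)$. Lemma 3.1 gives $t\le t^*+\varepsilon$. □

**Note:** Strictly increasing transformations of the objectives preserve the efficient set. If $f_i=\psi_i\circ q_i$ with $\psi_i$ strictly increasing and $q_i$ a convex polynomial, the algorithm can therefore be run on the $q_i$, with accuracy measured in the $q_i$. The test problem FON in [15], whose front is nonconvex, has this form.

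## 6. Computational Cost

We count real arithmetic operations. Comparisons, square roots, logarithms and standard normal samples have unit cost. Let $\omega>2$ be such that two $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations; one may take $\omega=2.372$ [25]. Cholesky factorization and inversion then also cost $O(N^\omega)$ [8].

### 6.1. Arithmetic operations

**Corollary 6.1.** *Under the assumptions of Theorem 5.1, the following bounds hold with probability at least $1-\delta$.*

*(i) If one straight-line program of length $S\ge N+M$ computes all the $g_j$, the cost is*
$$O_d\big(T\log(T/\delta)\,(NS+N^\omega)\big).$$

*(ii) If the $g_j$ are given by dense coefficient arrays, the cost is*
$$O_d\big(T\log(T/\delta)\,MN^{d+\omega-2}\big).$$

*Proof.* The matrix $A$ is fixed during each test and during Step 2 of Algorithm 4.1. The corresponding Gaussian vectors can thus be generated in batches of $N$, at cost $O(N^\omega)$ per batch. Each draw in Step 2 of Update needs $O(N^2)$ operations for sampling and for the trace.

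(i) By forward and reverse differentiation [5], the product of a vector with the Jacobian, its transpose or a Hessian of the Lagrangian costs $O(S)$. Hence a value of $P_z$ or $\varphi_a$ costs $O(S)$, and a Newton matrix costs $O(NS)$. Apply Theorem 5.1.

(ii) An evaluation, a Jacobian or a Newton matrix costs $O_d(MN^d)$, which suffices for Update. In Step 2 of Algorithm 4.1, let the columns of $U$ be a batch of $N$ directions. Compute the coefficients of the polynomials $\zeta\mapsto g_j(z+U\zeta)$.

After homogenization, this multiplies a tensor of order $d$ by a matrix along each of its $d$ indices. The cost is $O_d(N^{d-2+\omega})$ per polynomial. The $i$-th trial of the batch changes only $\zeta_i$, which occurs in $O_d(N^{d-1})$ monomials. All $N$ trials therefore cost a further $O_d(MN^d)$ operations. □

In (i), $NS+N^\omega$ is the standard bound for forming and solving one Newton system. The trial steps thus fit within the cost of the Newton steps, up to the factor $\log(T/\delta)$.

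For fixed $d$ and $p+m$, and up to logarithmic factors, the cutting-plane method of [16] costs $nS+n^3$ and $n^{d+1}$ in the two models. Corollary 6.1 gives $nS+n^{2.372}$ and $n^{d+0.372}$. When $p+m$ is large, cutting planes can be faster.

### 6.2. Comparison with deterministic Newton-type methods

The next statement uses the standard chain construction of [4, 18]. We include it to show that a sharper analysis of an ordinary line-search Newton method could not give the count in Theorem 5.1(i).

**Proposition 6.1.** *Let $n=3k$ with $k\ge2$. Consider a deterministic method that, in each iteration, selects a line in $\mathbb R^n$ and receives the values, gradients and Hessians of the data at all its points. There is an instance satisfying (A1) and (A2), with $d=4$, $p=2$, $m=0$, $r=1$ and $R=120+\sqrt k$, on which the method needs at least $k$ iterations to reach accuracy $k^{-3}$.*

*Proof.* For orthonormal vectors $v_1,\dots,v_k$, put $\xi_0=1$ and $\xi_i=v_i^\top x$, and let
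$$f_1(x)=f_2(x)=\sum_{i=1}^k(\xi_i-\xi_{i-1})^4,\qquad F^*=0,\qquad\beta=\frac{(1,1)^\top}{\sqrt2}.$$
Then $t^*=0$, attained at $x=\sum_iv_i$. Since $f_1\le81$ on the unit ball, (A2) holds with $z_0=(0,120)$.

After the $j$-th line is selected, choose $v_j$ orthogonal to the earlier $v_i$ and to all points of the first $j$ lines. The later vectors will also be orthogonal to these lines. On the $j$-th line, the terms with $i>j$ vanish together with their first two derivatives. The answers therefore depend only on $v_1,\dots,v_j$.

After $k-1$ iterations, choose $v_k$ orthogonal also to the output $x$. At most $3k-2$ linear conditions are imposed, so this is possible. Now $\xi_k=0$, and Jensen's inequality gives $f_1(x)\ge k^{-3}$. Thus every feasible $t$ for this $x$ exceeds $k^{-3}$. □

On these instances, and for fixed $\delta$, Algorithm 4.1 uses $O(\log n)$ Newton matrices and $O(n\log n)$ function values.

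## 7. Conclusions

For convex polynomial data of fixed degree, and given an inner and an outer ball, a cone subproblem has been solved with the same order of Newton matrices as in the classical quadratic case. The count does not depend on the number of variables, although the barrier need not be self-concordant. Theorem 4.1 limits how many Hessians are needed to restore the search covariance. About $n$ function values then complete each barrier update.

The constants grow rapidly with the degree and have not been optimized. No claim is made about practical performance or bit complexity. It remains open whether the dimension-free count can be achieved with polynomial dependence on $d$, and whether known linear constraints can be removed from the count of Hessian evaluations.
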